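# Expediency and Long-Run Optimality of Learning Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Börgers, Morales and Sarin showed that a reinforcement learning rule which improves performance in every period must be a modified Cross rule. We derive this form from the much weaker requirement that slow learning improves performance eventually. At a given state, the only further restriction is that a certain determinant be positive. We then extend their convergence theorem from monotone to absolutely expedient rules. A slow learner finds the best action if her expected gain is at least a constant times $V^a$, where $V$ is the variance of expected payoffs under her mixed strategy and $a<2$. With three or more actions this fails for $a=2$. For $a=1$ the probability of failure is exponentially small in the reciprocal of the step size.

## 1 Introduction

We consider a decision maker who chooses repeatedly among finitely many actions. She observes only her own payoff and remembers only her mixed strategy. Börgers, Morales and Sarin [1] call her learning rule *monotone* if each period raises the expected probability of the best actions. They call it *absolutely expedient* if each period raises her expected payoff. Both properties must hold in every environment.

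Their main result has two parts. First, such rules are *unbiased*: they amount to the rule of Cross [3] applied to linearly transformed payoffs. Monotone rules are the unbiased rules whose coefficients satisfy a sign condition, and they are absolutely expedient. Second, a slow monotone rule is said to converge to the best actions with high probability. We strengthen both parts.

Our first theorem shows that the Cross form does not depend on asking for improvement in every period. It is enough that a slow learner eventually does better than she did at the start, by a date which is uniform over environments whose payoffs are not too close together. Such a rule must be unbiased, and the matrix of its expected movement must have positive determinant. Conversely, any update with these two properties at a given state is, up to speed, part of a rule which finds the best action in all environments. The two properties characterise long-run optimality completely for two actions. They also do so for three actions under a boundary condition, but not for four or more.

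Our second theorem identifies how much absolute expediency guarantees convergence. Some restriction is needed. Indeed, the convergence statement in [1] requires an extra hypothesis even for monotone rules (Example 2). We give a criterion which contains the corrected statement and also allows the probability of the best action to fall. It yields the sharp exponent in the abstract. A third theorem gives rates. It applies, in particular, to any absolutely expedient rule of [1] that is mixed with an arbitrarily small amount of Cross' rule.

The published version [2] of [1] concentrates on a single period. Oyarzun [12] completed that analysis by characterising absolute expediency through a quadratic form. Both papers obtain linearity in payoffs from a one-period hypothesis. We know of no earlier derivation from a long-run hypothesis.

Convergence under small steps goes back to Norman [10]. In the theory of learning automata it is known for the absolutely expedient rules of Lakshmivarahan and Thathachar [6]; see Narendra and Thathachar [9]. In that class, however, absolute expediency coincides with monotonicity. The closest general result is due to Oyarzun and Ruf [13]. They allow history dependence and shrinking steps, which we do not consider. But they require the probability $p$ of the best actions to rise in expectation by at least a multiple of $p(1-p)$. We dispense with any such monotonicity.

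Our mean dynamics resemble those of Hopkins [5] and Mertikopoulos and Sandholm [8]. The latter eliminate dominated strategies when the matrix of expected movement is the inverse of a Hessian. We assume neither this nor symmetry.

Several of our techniques are borrowed. Demichelis and Ritzberger [4] use degree theory for evolutionary dynamics, although they vary the state and we vary the environment. Comparing the motion of a path with the remaining gain in its objective is in the spirit of Łojasiewicz [7]. The exponential supermartingale follows [10] and [13]. Inserting a closed orbit into a flow without rest points is an idea of Wilson [14].

Section 2 sets out the model, and Section 3 defines the properties we study. Section 4 gives the characterisation, and Section 5 the convergence results. The Appendix contains the proofs.

## 2 Framework

The set of actions is $S=\{1,\dots,K\}$, with $K\ge2$. A *state* is a mixed strategy $\sigma\in\Delta(S)$, and $\dot\Delta(S)$ is the set of interior states. We write $e_s$ for the unit vectors, $\mathbf 1$ for their sum, $|\cdot|$ for the Euclidean norm, and $T=\{v\in\mathbb R^S:v\cdot\mathbf 1=0\}$.

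An *environment* $E=(\mu_s)_{s\in S}$ gives each action a payoff distribution with finite support in $[0,1]$. Its vector of expected payoffs is $\pi$, and $S^*$ is the set of best actions. It is *trivial* if $S^*=S$. We put

$$u(\sigma)=\pi\cdot\sigma,\qquad r(\sigma)=\max_s\pi_s-u(\sigma),\qquad V(\sigma)=\sum_s\sigma(s)\big(\pi_s-u(\sigma)\big)^2 .$$

A *learning rule* is a map $L:\Delta(S)\times S\times[0,1]\to\Delta(S)$. Here $L(\sigma,s,x)$ is the new state after action $s$ has earned $x$. We call $L(\sigma,\cdot,\cdot)$ the *update at* $\sigma$.

**Assumption 1.** *$L$ is continuous. On $\dot\Delta(S)$ it is locally Lipschitz in $\sigma$, uniformly in $x$.*

This is weaker than the assumption in [1] that $L$ is continuously differentiable on its whole domain. We call rules with that stronger property *smooth*. All our counterexamples are smooth.

The expected movement of the state and the expected gain in payoff are

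$$f(\sigma)=\sum_s\sigma(s)\int\big(L(\sigma,s,x)-\sigma\big)\,d\mu_s(x),\qquad g(\sigma)=\pi\cdot f(\sigma).$$

We write $f(\sigma,s)$ for a coordinate of $f(\sigma)$, and $f(\sigma,S^*)$ for the sum of the coordinates in $S^*$.

For $\varepsilon\in(0,1)$, the slowed rule is $L^\varepsilon=\sigma+\varepsilon(L-\sigma)$. In a fixed environment it generates a Markov process $\sigma^\varepsilon_n$ from an interior state $\sigma_0$. Let $\phi^\varepsilon(\sigma_0)$ be the probability that $\sigma_n^\varepsilon(S^*)\to1$.

The *slow path* $\bar\sigma_t$ solves $d\bar\sigma_t/dt=f(\bar\sigma_t)$ with $\bar\sigma_0=\sigma_0$. Since $f(\sigma,s)\ge-\sigma(s)$, it exists and is interior for all $t\ge0$. For each $t$,

$$\sigma^\varepsilon_{[t/\varepsilon]}\to\bar\sigma_t\quad\text{in probability as }\varepsilon\to0. \tag{1}$$

This is standard (see Norman [11]). For $\varepsilon\le1/2$, both processes stay in a fixed compact subset of $\dot\Delta(S)$ up to time $t$. The accumulated noise is a martingale of $L^2$ norm $O(\sqrt\varepsilon)$, and Gronwall's inequality gives (1).

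## 3 Expediency and Long-Run Optimality

We begin with the one-period properties of [1].

**Definition 1.** *A rule is* monotone *if $f(\sigma,S^*)>0$, and* absolutely expedient *if $g(\sigma)>0$, for all interior states and nontrivial environments. An update at an interior state $\sigma$ is* unbiased *if $f(\sigma)=0$ in all trivial environments. A rule is unbiased if its updates at all interior states are.*

The next three properties concern the long run.

**Definition 2.** *A rule is* expedient *if for every interior $\sigma_0$ and every $\eta>0$ there is $t_0$ such that $u(\bar\sigma_t)>u(\sigma_0)$ for all $t\ge t_0$ and all environments with $\max_s\pi_s-\min_s\pi_s\ge\eta$.*

**Definition 3.** *A rule is* long-run optimal *if $\sup_E r(\bar\sigma_t)\to0$ as $t\to\infty$, for every interior $\sigma_0$. It is* $\varepsilon$-optimal *if $\phi^\varepsilon(\sigma_0)\to1$ as $\varepsilon\to0$, for every environment and every interior $\sigma_0$.*

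Expediency permits losses for an arbitrarily long initial stretch, and it asks for no particular amount of improvement. The uniformity over environments reflects the fact that the decision maker does not know which one she faces. Absolute expediency implies expediency. So does long-run optimality, because $r(\sigma_0)\ge\eta\min_s\sigma_0(s)$ in the environments of Definition 2.

To each update we attach the matrix $M(\sigma)$ with columns

$$M(\sigma)e_s=\sigma(s)\big(L(\sigma,s,1)-L(\sigma,s,0)\big).$$

It maps into $T$. We write $\det M(\sigma)$ for the determinant of its restriction to $T$. The following is Proposition 1 of [1] in matrix form.

**Lemma 1.** *An unbiased update is affine in $x$. It satisfies $M(\sigma)\mathbf 1=0$, and $f(\sigma)=M(\sigma)\pi$ in every environment.*

Cross' rule is $L(\sigma,s,x)=\sigma+x(e_s-\sigma)$. Its matrix is $R(\sigma)=\operatorname{diag}(\sigma)-\sigma\sigma^{\mathsf T}$, and its gain is $g=V$.

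By [1, 2], a rule is monotone if and only if it is unbiased and, at interior states, $M$ is irreducible with nonpositive off-diagonal entries. Such rules are absolutely expedient. By [12], a rule is absolutely expedient if and only if it is unbiased and, at interior states, $v\cdot Mv>0$ for all nonzero $v\in T$.

We shall sometimes need to limit the effect of one action on the probabilities of the others.

**Definition 4.** *A rule has* bounded cross-effects *if there is $C\ge1$ such that $L(\sigma,s,x)(j)\le C\sigma(j)$ for all $\sigma$, all $x$ and all $j\ne s$.*

**Lemma 2.** *Every smooth unbiased rule has bounded cross-effects.*

## 4 Expedient Learning Rules

Our first result gives the long-run counterpart of the two characterisations just quoted.

**Theorem 1.**

*(i) Every expedient rule is unbiased and has $\det M(\sigma)>0$ at every interior state.*

*(ii) Let $\Lambda$ be an unbiased update with positive determinant at an interior state $\sigma^0$. Then there are a smooth long-run optimal rule $L$ and $\lambda\in(0,1]$ such that $L(\sigma^0,s,x)=\sigma^0+\lambda(\Lambda(s,x)-\sigma^0)$ for all $s$ and $x$.*

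Thus eventual improvement alone makes a rule a modified Cross rule. Up to speed, part (i) lists all the restrictions which either expediency or long-run optimality places on the update at a given state.

The intuition is topological. Perturb a trivial environment in all directions $v\in T$. The eventual displacement of the state has positive inner product with $v$, so it surrounds the origin as $v$ varies. It never passes through the origin, because a path that returns once returns forever. Hence the initial velocity also surrounds the origin, and some perturbation makes it zero. Only the zero perturbation can do so.

The argument concerns horizons of order $1/\varepsilon$, and it uses the uniformity in Definition 2. We do not claim that $\varepsilon$-optimality alone implies unbiasedness.

**Example 1.** The update $\sigma+(1-x)(e_s-\sigma)$ reinforces low payoffs. It is unbiased, with matrix $-R(\sigma)$. If $K$ is odd, its determinant is positive. So a long-run optimal rule can have a state at which it lowers expected payoff in every nontrivial environment.

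We next ask when the conditions of Theorem 1, imposed at all states, are sufficient. Call a rule *regular* if it has bounded cross-effects and there are $c>0$ and a compact $Q\subset\dot\Delta(S)$ such that $g\ge cV$ outside $Q$ in every environment. The inequality places no restriction on the rule inside $Q$.

**Proposition 1.**

*(i) If $K=2$, expediency, long-run optimality, absolute expediency and monotonicity are equivalent. Each holds if and only if the rule is unbiased with $\det M>0$ on $\dot\Delta(S)$.*

*(ii) If $K=3$, a regular rule is expedient if and only if it is long-run optimal, and if and only if it is unbiased with $\det M>0$ on $\dot\Delta(S)$.*

*(iii) If $K\ge4$, there is a smooth, regular, unbiased rule with $\det M>0$ on $\dot\Delta(S)$ which is not expedient.*

## 5 Absolutely Expedient Rules in Stationary Environments

Proposition 8 of [1] states that smooth monotone rules are $\varepsilon$-optimal. Its proof treats $f(\sigma,S^*)$ as positive also at boundary states with $0<\sigma(S^*)<1$. This does not follow from monotonicity, and the statement can fail.

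**Example 2.** Let $K=3$. Take symmetric coefficients $B_{23}=1$ and $B_{12}=B_{13}=\sigma(3)$. For $j\ne s$ put $L(\sigma,s,x)(j)=\sigma(j)(1-B_{sj}x)$, and give the remaining probability to $s$. Then

$$f(\sigma,j)=\sigma(j)\sum_{s\ne j}\sigma(s)B_{sj}(\pi_j-\pi_s),$$

so the rule is monotone. For $\pi=(1,\frac12,0)$ we obtain $f(\sigma,2)=\frac12\sigma(2)\sigma(3)(1-\sigma(1))\ge0$. Hence $\sigma^\varepsilon_n(2)$ is a bounded submartingale, and $\phi^\varepsilon(\sigma_0)\le1-\sigma_0(2)$ for every $\varepsilon$.

In this example learning stops when action 3 disappears. Condition (a) below excludes this. A second danger arises for rules that are not monotone: the best actions may disappear while the payoff rises. To control it, define their rate of loss at an interior state by

$$\ell(\sigma)=\max\{0,\,-f(\sigma,S^*)/\sigma(S^*)\}.$$

**Theorem 2.** *Suppose that in every nontrivial environment*

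*(a) $g(\sigma)>0$ whenever $V(\sigma)>0$, boundary states included;*

*(b) $V(\sigma)\ell(\sigma)/g(\sigma)\to0$ as $V(\sigma)\to0$ through interior states.*

*Then the rule is long-run optimal and $\varepsilon$-optimal.*

**Remark 1.** Monotone rules have $\ell=0$, so they satisfy (b). They also satisfy (a) if they have the positivity property used in [1]. To see this, note that the row and column sums of $M$ vanish, so that $g=\frac12\sum_{j\ne s}(-M_{js})(\pi_j-\pi_s)^2$. If $g(\sigma)=0$, then $M_{js}(\sigma)=0$ whenever $\pi_j\ne\pi_s$. Hence $f(\sigma)=0$ in the environment that pays 1 on one level set of $\pi$ and 0 elsewhere. Positivity then gives every level set probability 0 or 1, which means $V(\sigma)=0$. So Theorem 2 contains the corrected form of the result in [1].

For other rules there is a criterion that involves only the expected gain, and it is sharp.

**Proposition 2.**

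*(i) A rule with bounded cross-effects is long-run optimal and $\varepsilon$-optimal if it satisfies (a) and, in every nontrivial environment, $g/V^2\to\infty$ as $V\to0$ through interior states. In particular, this holds if $g\ge cV^a$ for some $c>0$ and $1\le a<2$.*

*(ii) For every $K\ge3$ there is a polynomial rule with $g\ge cV^2$ at all states and in all environments, for some $c>0$, which has the following property. In some environment, $\bar\sigma_t(S^*)\to0$ as $t\to\infty$ and $\phi^\varepsilon(\sigma_0)\to0$ as $\varepsilon\to0$, for all $\sigma_0$ in a nonempty open set.*

The rule in (ii) is absolutely expedient on every face of the simplex. Yet slowing it down makes failure virtually certain. The ratio in (b) is bounded for this rule, so convergence to zero cannot be replaced by boundedness in Theorem 2. Sharpness here refers to classes of rules. We do not claim that each convergent rule satisfies (b).

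Exponents strictly between 1 and 2 are of interest for rules that are not smooth at the boundary.

**Example 3.** Let $K=3$ and $1<a<2$. Let $J$ be the antisymmetric matrix with $J_{12}=J_{23}=J_{31}=1$, and put

$$N=\sum_{i<j}(\sigma(i)\sigma(j))^a(e_i-e_j)(e_i-e_j)^{\mathsf T}+\sigma(1)\sigma(2)\sigma(3)J .$$

The rule $L=\sigma+\frac x2Ne_s/\sigma(s)$, extended continuously to the boundary, has bounded cross-effects and $g\ge cV^a$ for some $c>0$. It is not monotone, because $N_{12}>0$ when $\sigma(1)$ is small relative to $\sigma(3)$.

For $a=1$ we obtain rates. Call a rule *uniformly expedient* if it has bounded cross-effects and, for some $c\in(0,1]$, satisfies $g\ge cV$ at all states and in all environments. In a nontrivial environment, let $\delta$ be the gap between the highest expected payoff and the next highest distinct one.

**Theorem 3.** *Let $L$ be uniformly expedient with constants $c$ and $C$, and put $\kappa=6C^2/c^2$. There is $\gamma>0$, depending only on $c$ and $C$, such that for every nontrivial environment and every interior $\sigma_0$, with $p_0=\sigma_0(S^*)$,*

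$$r(\bar\sigma_t)\le\frac{2\,(\log(1/p_0)+\kappa\log t)}{ct}\qquad\text{for }t\ge2,$$

$$1-\phi^\varepsilon(\sigma_0)\le\exp\!\big(-\gamma\,p_0\,\delta^{\kappa+2}/\varepsilon\big)\qquad\text{for }\varepsilon\le\gamma\delta^2 .$$

The number of actions and the gaps among the inferior actions do not appear in these bounds. The reason for the result is a hidden form of monotonicity. Although $\sigma(S^*)$ may fall in expectation, $\sigma(S^*)(1+r/\delta)^{-\kappa}$ rises once the steps are small.

The order $1/\varepsilon$ in the exponent cannot be improved. Take Cross' rule with two actions that pay $1$ and $\frac12$ for sure. The inferior action is played forever with probability

$$\prod_{n\ge0}\big(1-(1-\varepsilon/2)^np_0\big)\ge\exp\!\Big(-\frac{2p_0}{\varepsilon(1-p_0)}\Big).$$

We end with a long-run characterisation of the weak form of absolute expediency.

**Proposition 3.** *For a rule $L$ with bounded cross-effects the following are equivalent.*

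*(i) $g\ge0$ at all states and in all environments.*

*(ii) For every uniformly expedient $L'$ and every $\alpha\in(0,1)$, the rule $(1-\alpha)L+\alpha L'$ is long-run optimal and $\varepsilon$-optimal.*

*(iii) All these mixtures are expedient.*

Under (i) the mixtures are uniformly expedient. So any positive weight on Cross' rule repairs the rules of Example 2 and Proposition 2(ii). In the other direction, a convex class of expedient rules with bounded cross-effects that includes the uniformly expedient rules can contain only limits of such rules.

## 6 Appendix

We use $\mathbb E$ for expectation over one step, given the current state.

**Proof of Lemma 1.** Compare the environment in which every action pays $x$ with the one in which $s$ instead pays 1 with probability $x$ and 0 otherwise. Both are trivial, so $L(\sigma,s,x)=(1-x)L(\sigma,s,0)+xL(\sigma,s,1)$. The environment in which every action pays 0 gives $\sum_s\sigma(s)L(\sigma,s,0)=\sigma$. Hence $f(\sigma)=M(\sigma)\pi$. Taking $\pi=\mathbf 1$ gives $M(\sigma)\mathbf 1=0$. ∎

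**Proof of Lemma 2.** Unbiasedness and continuity give $\sum_s\sigma(s)L(\sigma,s,x)=\sigma$ at all states. Fix $j\ne s$. Then $L(\sigma,s,x)(j)=0$ if $\sigma(j)=0<\sigma(s)$, and by continuity whenever $\sigma(j)=0$. Every state $\sigma$ is within distance $\sqrt2\,\sigma(j)$ of the face on which $j$ has probability zero. The claim follows because $L$ is Lipschitz. ∎

The next two lemmas are used repeatedly. The first constructs rules from matrices.

**Lemma 3.** *Let $N(\sigma):\mathbb R^S\to T$ be linear maps which depend smoothly on $\sigma$, satisfy $N(\sigma)\mathbf 1=0$, and equal $R(\sigma)$ outside a compact subset of $\dot\Delta(S)$. Let $a_s\in T$ for $s\in S$, and let $\chi$ be a smooth function with compact support in $\dot\Delta(S)$. For small $\lambda>0$,*

$$L(\sigma,s,x)=\sigma+\lambda\Big[x\,\frac{N(\sigma)e_s}{\sigma(s)}+\chi(\sigma)\Big(a_s-\sum_j\sigma(j)a_j\Big)\Big]$$

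*defines a smooth unbiased rule with $f(\sigma)=\lambda N(\sigma)\pi$.*

*Proof.* Outside a compact subset of $\dot\Delta(S)$ the formula is $\sigma+\lambda x(e_s-\sigma)$. On that subset the bracket is bounded and lies in $T$. So $L$ takes values in $\Delta(S)$ for small $\lambda$. Averaging over $s$ and $x$ gives $f$. ∎

**Lemma 4.** *Let $L$ be unbiased with bounded cross-effects. Let $c\in[0,1]$, and let $\sigma$ be an interior state at which $g\ge cV$ in all environments. Fix a nontrivial environment, and put $p=\sigma(S^*)$ and $m=\sum_s\sigma(s)|\pi_s-u|$. Then*

$$f(\sigma,S^*)/p\ge cr-Cm. \tag{2}$$

*If $c>0$ and $\kappa=6C^2/c^2$, then*

$$\frac{f(\sigma,S^*)}{p}+\frac{\kappa g}{\delta+r}\ge\frac{cr}2. \tag{3}$$

*In that case, a stretch of the slow path which consists of such states, has duration $t\ge2$ and starts with $p\ge p_0$ ends with*

$$r\le\frac{2(\log(1/p_0)+\kappa\log t)}{ct}. \tag{4}$$

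*Proof.* For $s\ne j$ put

$$B_{sj}=-\frac{M_{js}}{\sigma(s)\sigma(j)}=\frac{L(\sigma,s,0)(j)-L(\sigma,s,1)(j)}{\sigma(j)},$$

so that $|B_{sj}|\le C$. Put $B_{jj}=M_{jj}/[\sigma(j)(1-\sigma(j))]$. Since $M\mathbf 1=0$, this is a weighted average of the $B_{sj}$ with $s\ne j$. Hence $|B_{jj}|\le C$ and $B_{jj}=\sum_s\sigma(s)B_{sj}$. The inequality $g\ge cV$ for $\pi=e_j$ gives $B_{jj}\ge c$. For $j\in S^*$ we obtain

$$\frac{f(\sigma,j)}{\sigma(j)}=\sum_s\sigma(s)B_{sj}(\pi_j-\pi_s)=B_{jj}r+\sum_s\sigma(s)B_{sj}(u-\pi_s)\ge cr-Cm .$$

This proves (2).

Write $d_s=\max_j\pi_j-\pi_s$. Then $m\le2r$, $m\le\sqrt V$, and $V=\sum_s\sigma(s)d_s^2-r^2\ge\delta r-r^2$.

- If $r\le\delta/2$, then $V\ge\delta r/2$, so $\kappa g/(\delta+r)\ge\kappa cr/3\ge2Cr\ge Cm$.
- If $r>\delta/2$, then $\kappa g/(\delta+r)\ge2C^2V/(cr)$, whereas $Cm\le cr/2+C^2V/(2cr)$.

In both cases (2) gives (3).

Along the slow path $\dot r=-g\le0$. So (3) implies $\frac d{dt}\log(p/r^\kappa)\ge cr/2$. Integrating, the final value of $r$ satisfies

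$$ctr/2\le\log(1/p_0)+\kappa\log(1/r).$$

This gives (4) if $r\ge1/t$. If $r<1/t$, then (4) holds because $2\kappa\log2>c$. ∎

**Proof of Theorem 1.**

*Necessity.* Let $L$ be expedient and fix an interior state $\sigma$.

*Step 1.* Let $E^0$ be a trivial environment in which every action pays each of 0 and 1 with probability at least $\rho>0$. For $v\in T$ with $|v|\le\rho$, obtain $E^v$ by moving mass $v_s$ from payoff 0 to payoff 1 in each $\mu_s$. Its expected payoff vector is $v$ plus a multiple of $\mathbf 1$. Its expected movement is

$$f_v=b+Mv,$$

where $b$ is the expected movement in $E^0$. This identity holds for any rule, by the definition of $M$.

Let $\bar\sigma^v_t$ be the slow path from $\sigma$ in $E^v$, and define

$$D_t(v)=\int_0^1f_v(\bar\sigma^v_{\tau t})\,d\tau\in T .$$

This is continuous in $(t,v)$. We have $D_0(v)=b(\sigma)+M(\sigma)v$, and $D_t(v)=(\bar\sigma^v_t-\sigma)/t$ for $t>0$.

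If $v\ne0$, then $D_t(v)\ne0$ for all $t\ge0$. Otherwise the path would be constant or periodic. It would then equal $\sigma$ at arbitrarily late dates, contrary to expediency.

*Step 2.* On the sphere $|v|=\rho$ we have $\max_sv_s-\min_sv_s\ge\rho/\sqrt K$. Expediency therefore gives a single $t_0>0$ such that $v\cdot D_{t_0}(v)>0$ on the whole sphere. The straight-line homotopy from $D_{t_0}$ to the identity does not vanish there. By Step 1, neither does the homotopy $(D_t)_{0\le t\le t_0}$.

Thus $D_0$ has Brouwer degree 1 on the ball $|v|\le\rho$, and so it has a zero. By Step 1 the only possible zero is $v=0$. Hence $b(\sigma)=0$, and $M(\sigma)$ is injective on $T$. The degree of a nonsingular linear map is the sign of its determinant, so $\det M(\sigma)>0$.

*Step 3.* Let $E$ be any trivial environment. Mix each $\mu_s$, with weight $\eta>0$, with the fair lottery on $\{0,1\}$. The result is a trivial environment as in Step 1, so its expected movement at $\sigma$ is zero. Letting $\eta\to0$ shows that the same is true of $E$.

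*Sufficiency.* Let $N^0$ be the matrix of $\Lambda$. The map $R(\sigma^0)$ is positive definite on $T$, so $G=N^0R(\sigma^0)^{-1}:T\to T$ has positive determinant. By polar decomposition, $G=e^Xe^Y$ for real linear maps $X$ and $Y$ of $T$.

Cut off the vector fields $X(\sigma-\sigma^0)$ and $Y(\sigma-\sigma^0)$ outside a small neighbourhood of $\sigma^0$, and compose their time-one maps. This gives a diffeomorphism $\Psi$ of the simplex with $\Psi(\sigma^0)=\sigma^0$ and $D\Psi(\sigma^0)=G$. It is the identity outside a compact set $Q\subset\dot\Delta(S)$.

Apply Lemma 3 with

$$N(\sigma)=D\Psi(\Psi^{-1}\sigma)\,R(\Psi^{-1}\sigma),\qquad a_s=\Lambda(s,0)-\sigma^0,\qquad\chi(\sigma^0)=1 .$$

We have $N(\sigma^0)=N^0$. By Lemma 1, $\Lambda$ is affine in $x$ and $\sum_s\sigma^0(s)a_s=0$. So the resulting rule has the required update at $\sigma^0$.

Its slow paths are $\bar\sigma_t=\Psi(y_t)$, where $y_t(s)$ is proportional to $y_0(s)e^{\lambda t\pi_s}$ and $y_0=\Psi^{-1}(\sigma_0)$. If $y_t\notin Q$, then $\bar\sigma_t=y_t$. With $d_s=\max_j\pi_j-\pi_s$ we get

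$$r(\bar\sigma_t)\le\frac{\sum_sd_se^{-\lambda td_s}}{\min_sy_0(s)}\le\frac K{\lambda t\min_sy_0(s)} .$$

If $y_t\in Q$, the ratios of its coordinates are bounded. Then $t\max_sd_s$ is bounded by a constant independent of the environment, and $r(\bar\sigma_t)\le\max_sd_s$. In both cases $r(\bar\sigma_t)=O(1/t)$, uniformly over environments. ∎

**Proof of Proposition 1.** In parts (i) and (ii), Theorem 1 and Section 3 leave only the sufficiency of unbiasedness together with $\det M>0$.

*Part (i).* These conditions say that $f(\sigma,1)=h(\sigma)(\pi_1-\pi_2)$, with $h$ continuous and positive on $\dot\Delta(S)$. The rule is therefore monotone and absolutely expedient. Along the slow path, the better action has probability $P(\delta t)$. The function $P$ depends only on $\sigma_0$ and on which action is better, and it increases to 1. Hence $r(\bar\sigma_t)=\delta(1-P(\delta t))\to0$, uniformly in $\delta\in(0,1]$.

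*Part (ii).* We may take $c\le1$ and $Q$ nonempty. For a unit vector $v\in T$, let $\Phi_t(v)$ solve $\dot\sigma=M(\sigma)v$ from $\sigma_0$. Up to a change of time scale this is a slow path. Write $r_v(\sigma)=\max_sv_s-v\cdot\sigma$.

The vector field has no zero in the open triangle, so the path has no limit point there. Indeed, otherwise it would cross a short transversal twice. An arc of the path and a segment of the transversal would then bound a compact region which is invariant forwards or backwards in time. By the Poincaré–Bendixson theory, this region would contain a zero. Thus the path eventually stays outside $Q$, and (4) gives $r_v(\Phi_t(v))\to0$.

The set $\{\sigma:r_v(\sigma)<\min_Qr_v\}$ misses $Q$. It is forward invariant because $g\ge0$ on it. The path enters it at some date, and the paths for nearby $v$ are in their corresponding sets at the same date. By compactness of the unit circle there is $t_0$ such that $\Phi_t(v)\notin Q$ for all $t\ge t_0$ and all unit $v$. Also, all coordinates of all $\Phi_{t_0}(v)$ are at least some $p_1>0$.

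Now take a nontrivial environment, and let $v$ be the projection of $\pi$ on $T$. Then $\bar\sigma_t=\Phi_{|v|t}(v/|v|)$. If $|v|t\le2t_0$, then $r(\bar\sigma_t)\le2|v|\le4t_0/t$. Otherwise apply (4) from date $t_0/|v|\le t/2$. For $t\ge4$ this gives

$$r(\bar\sigma_t)\le\frac{4(\log(1/p_1)+\kappa\log t)}{ct}.$$

Both bounds tend to zero uniformly over environments.

*Part (iii).* Fix a nonconstant $\pi$, and let $\zeta(\theta)$ parametrise a small circle in $\dot\Delta(S)$. Since $\dim T\ge3$, the set $T\setminus\{0\}$ is simply connected. So there is a smooth homotopy of loops $h(\theta,\tau)$ in this set with $h(\theta,0)=R(\zeta(\theta))\pi$ and $h(\theta,1)=\zeta'(\theta)$.

Define linear maps $\Gamma(\theta,\tau)$ of $T$ by

$$\partial_\tau\Gamma=\frac{(\partial_\tau h)\,h^{\mathsf T}}{|h|^2}\,\Gamma,\qquad\Gamma(\theta,0)=I .$$

Then $\det\Gamma>0$ and $\Gamma(\theta,\tau)h(\theta,0)=h(\theta,\tau)$.

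On a thin tube around the circle, let $\zeta(\theta(\sigma))$ be the nearest point of the circle. Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported inside the tube and equal to 1 on the circle. Put $N(\sigma)=\Gamma(\theta(\sigma),\chi(\sigma))R(\sigma)$ on the tube, and $N=R$ elsewhere.

Lemma 3, with $a_s=0$, gives a smooth unbiased rule with positive determinant. It is regular by Lemma 2. In an environment with expected payoffs $\pi$ the circle is a periodic slow path, so the rule is not expedient. ∎

**Proof of Theorem 2.** By (a) the rule is absolutely expedient, and hence unbiased. Fix a nontrivial environment. Let $\delta_0$ be the smallest positive difference between two of its expected payoffs.

*Step 1: The slow path.* Along the path, $u$ increases strictly to a limit $u_\infty$. The function $t\mapsto g(\bar\sigma_t)$ is nonnegative, integrable and uniformly continuous, so it tends to zero. By (a) and compactness, $V(\bar\sigma_t)\to0$. Since $V\ge\min_s(\pi_s-u)^2$, the limit $u_\infty$ is one of the $\pi_s$.

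Suppose that $u_\infty<\max_s\pi_s$. Put $p=\bar\sigma_t(S^*)$ and $D=u_\infty-u(\bar\sigma_t)$. Both are positive, and $D\to0$. We have $V\ge pr^2$ with $r$ bounded away from zero, so $p\to0$. Moreover,

$$V+D^2=\sum_s\bar\sigma_t(s)(\pi_s-u_\infty)^2\ge\delta_0\sum_s\bar\sigma_t(s)|\pi_s-u_\infty|\ge\delta_0D .$$

Hence $V$ is eventually at least a positive constant times $D+p$. By (b), for all large $t$,

$$\frac{\dot p}p\ge-\ell\ge-\frac g{2(D+p)},\qquad\dot D=-g .$$

It follows that both $p/\sqrt D$ and $p-D/2$ are eventually nondecreasing. The second tends to zero, so eventually $p\le D/2$. Then $p/\sqrt D\le\sqrt D/2\to0$, which is impossible for a positive nondecreasing function. Therefore $r(\bar\sigma_t)\to0$.

By Lemma 1, $r(\bar\sigma_t)$ depends on the environment only through $\pi\in[0,1]^S$. It is continuous in $\pi$, nonincreasing in $t$, and zero for constant $\pi$. Dini's theorem makes the convergence uniform. This proves long-run optimality.

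*Step 2: The stochastic process.* The process $r(\sigma_n^\varepsilon)$ is a nonnegative supermartingale, so it has an almost sure limit $r_\infty$. The sum $\varepsilon\sum_ng(\sigma^\varepsilon_n)$ has expectation at most 1. So $g(\sigma^\varepsilon_n)\to0$ almost surely, and by (a) also $V(\sigma^\varepsilon_n)\to0$. Consequently either $r_\infty=0$ or $r_\infty\ge\delta$.

The event $r_\infty=0$ is the event $\sigma^\varepsilon_n(S^*)\to1$. Thus, for every $n$, the number $\delta(1-\phi^\varepsilon(\sigma_0))$ is at most the expectation of $r(\sigma^\varepsilon_n)$. Take $n=[t/\varepsilon]$ and use (1) to get

$$\limsup_{\varepsilon\to0}\big(1-\phi^\varepsilon(\sigma_0)\big)\le r(\bar\sigma_t)/\delta .$$

Now let $t\to\infty$. ∎

**Proof of Proposition 2.**

*Part (i).* By (a) and Theorem 1 the rule is unbiased. With $\delta_0$ as above,

$$m\le\sum_{s,j}\sigma(s)\sigma(j)|\pi_s-\pi_j|\le2V/\delta_0 .$$

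Inequality (2) with $c=0$ gives

$$V\ell/g\le(2C/\delta_0)\,V^2/g. \tag{5}$$

So (b) holds, and Theorem 2 applies.

*Part (ii), Step 1: The rule.* Write $p=\sigma(1)$, $q=\sigma(2)$ and $z=1-p-q$. Define $w\in T$ by

$$w_1=3pz,\qquad w_2=qz,\qquad w_s=-(3p+q)\sigma(s)\quad(s\ge3).$$

Put $\lambda=1/10$ and

$$N=ww^{\mathsf T}+\sum_{i<j}\sigma(i)^2\sigma(j)^2(e_i-e_j)(e_i-e_j)^{\mathsf T},\qquad L(\sigma,s,x)=\sigma+\lambda x\frac{Ne_s}{\sigma(s)} .$$

This is a polynomial, because $\sigma(s)$ divides column $s$ of $N$. We have $N_{ss}\ge0$. For $j\ne s$,

$$\frac{N_{js}}{\sigma(j)\sigma(s)}=\frac{w_j}{\sigma(j)}\frac{w_s}{\sigma(s)}-\sigma(j)\sigma(s), \tag{6}$$

which has absolute value at most 10. So $L$ is a learning rule with bounded cross-effects, and $f=\lambda N\pi$.

Recall that $V=\sum_{i<j}\sigma(i)\sigma(j)(\pi_i-\pi_j)^2$. Since $|\pi_i-\pi_j|\le1$, the Cauchy–Schwarz inequality gives

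$$g\ge\lambda\sum_{i<j}\big[\sigma(i)\sigma(j)(\pi_i-\pi_j)^2\big]^2\ge\lambda V^2/K^2 .$$

By (5), the ratio in (b) is bounded.

*Step 2: The slow path.* Let action 1 pay 1, action 2 pay 0, and every other action pay $\frac12$. Put $y=\sum_{s\ge3}\sigma(s)^2\le z^2$. Then $f(\sigma,1)=\lambda pA_1$ and $f(\sigma,2)=\lambda qA_2$, where

$$A_1=\tfrac32z^2(3p-q)+\tfrac12py+pq^2,\qquad A_2=\tfrac12z^2(3p-q)-\tfrac12qy-qp^2 .$$

Let $W=20p/q+4(p+q)$. On the nonempty open set of interior states with $W<1$, we have $p\le q/20$ and $z\ge3/4$. There,

$$A_1-A_2\le\tfrac12z^2(7p-q)+pq(p+q)\le-q/6,\qquad-2q\le A_2\le-q/5. \tag{7}$$

So $p$, $q$ and $p/q$ decrease along a slow path which starts in this set, and the path stays in it. Since $\dot q\le-\lambda q^2/5$, we have $q\to0$. By (7),

$$\frac d{dt}\log\frac pq\le\frac1{12}\frac d{dt}\log q .$$

Hence $p/q\to0$. Thus $W(\bar\sigma_t)\to0$ and $\bar\sigma_t(S^*)\to0$.

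*Step 3: The stochastic process.* One step of $L^\varepsilon$ multiplies $p$ by $1+\varepsilon\alpha$ and $q$ by $1+\varepsilon\beta$, where $\mathbb E\alpha=\lambda A_1$ and $\mathbb E\beta=\lambda A_2$. We have $|\alpha|,|\beta|\le1$, by (6) and because $N_{11}\le10p^2$ and $N_{22}\le2q^2$.

Suppose $W<1$. Actions 1 and 2 together have probability at most $2q$. If any other action is played, (6) shows that $\alpha$ and $\beta$ are $O(q)$. So $\mathbb E(\alpha^2+\beta^2)\le C_0q$ for an absolute constant $C_0$. For $\varepsilon\le1/2$,

$$\mathbb E\,\frac{1+\varepsilon\alpha}{1+\varepsilon\beta}\le1+\varepsilon\,\mathbb E(\alpha-\beta)+4\varepsilon^2\,\mathbb E(\alpha^2+\beta^2)\le1-\frac{\varepsilon\lambda q}6+4C_0\varepsilon^2q .$$

This is at most 1 for all sufficiently small $\varepsilon$, independently of the state. By (7), $p+q$ also falls in expectation. So $W(\sigma_n^\varepsilon)$, stopped when it first reaches or exceeds 1, is a nonnegative supermartingale.

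Convergence to action 1 requires that the process be stopped. The maximal inequality therefore gives $\phi^\varepsilon(\sigma)\le\min\{1,W(\sigma)\}$ at every interior state. By the Markov property and (1), $\limsup_{\varepsilon\to0}\phi^\varepsilon(\sigma_0)\le W(\bar\sigma_t)$ for every $t$. If $W(\sigma_0)<1$, the right side tends to zero by Step 2. ∎

**Proof of Theorem 3.** The rule is absolutely expedient, and hence unbiased. The first bound is (4). For the second, all constants below depend only on $c$ and $C$.

*Step 1: The size of a step.* Put $p=\sigma(S^*)$ and $d_s=\max_j\pi_j-\pi_s$. One step of $L^\varepsilon$ takes $(p,r)$ to $(p+\varepsilon a,r+\varepsilon b)$, where $|a|,|b|\le1$, $\mathbb Ea=f(\sigma,S^*)$ and $\mathbb Eb=-g$.

If $s$ is played, $L$ changes each coordinate $j\ne s$ by at most $C\sigma(j)$. So $|a|\le C(1-p)$ if $s\in S^*$, and $|a|\le Cp$ otherwise. Also $|b|\le d_s+Cr$. Since $r\ge\delta(1-p)$,

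$$\mathbb E|a|\le2Cpr/\delta,\qquad\mathbb E|b|\le2Cr. \tag{8}$$

*Step 2: A quantity that rises.* Put $\psi=(1+r/\delta)^{-\kappa}$ and $H=p\psi$. Let $H'$ be the next value of $H$. Suppose $\varepsilon\le\delta/2$, and put $z=\varepsilon b/(\delta+r)$, so that $|z|\le1/2$. Then

$$H'-H=\psi\big[(p+\varepsilon a)(1+z)^{-\kappa}-p\big]=\psi\big[\varepsilon a-\kappa pz+O(pz^2+\varepsilon|az|)\big].$$

In particular, $|H'-H|=\psi\cdot O(\varepsilon|a|+p|z|)$. Using (3), (8), $a^2\le|a|$ and $b^2\le|b|$, we find $C_1\ge1$ such that

$$\mathbb E(H'-H)\ge\varepsilon Hr\Big(\frac c2-\frac{C_1\varepsilon}{\delta^2}\Big),\qquad\mathbb E(H'-H)^2\le\frac{C_1\varepsilon^2Hr}{\delta^2},\qquad|H'-H|\le\frac{C_1\varepsilon}\delta .$$

*Step 3: The bound.* Put $\gamma_0=c/(4C_1)$. Let $\varepsilon\le\gamma_0\delta^2$ and $\theta=\gamma_0\delta^2/\varepsilon$. Then $\theta|H'-H|\le1$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,

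$$\mathbb E\,e^{-\theta(H'-H)}\le1-\theta\varepsilon Hr\,(c/4-C_1\gamma_0)=1 .$$

So $e^{-\theta H(\sigma^\varepsilon_n)}$ is a supermartingale.

As in Step 2 of the proof of Theorem 2, $r(\sigma_n^\varepsilon)$ converges and $V(\sigma^\varepsilon_n)\to0$ almost surely. Recall that $V\ge pr^2$. So if $p$ does not tend to 1, it tends to 0, and then $e^{-\theta H}\to1$. Fatou's lemma gives

$$1-\phi^\varepsilon(\sigma_0)\le e^{-\theta H(\sigma_0)} .$$

Finally, $H(\sigma_0)\ge p_0(\delta/2)^\kappa$. The claim follows with $\gamma=2^{-\kappa}\gamma_0$. ∎

**Proof of Proposition 3.** Under (i), each mixture has bounded cross-effects and gain at least $\alpha cV$, where $c$ is the constant of $L'$. So Proposition 2(i) gives (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. By continuity, $g(\sigma^0)<0$ at an interior state in some environment, which must be nontrivial. Let $P$ be the orthogonal projection on $T$. Put $v=P\pi$ and $w=-f(\sigma^0)$, so that $v\cdot w>0$. The matrix

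$$N^0=\frac{ww^{\mathsf T}}{v\cdot w}+P-\frac{vv^{\mathsf T}}{|v|^2}$$

is positive definite on $T$. It satisfies $N^0\mathbf 1=0$ and $N^0\pi=w$.

Apply Lemma 3 with $a_s=0$ and $N=\chi N^0+(1-\chi)R$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, compact support in $\dot\Delta(S)$, and $\chi(\sigma^0)=1$. In every environment $V\le|P\pi|^2$. Together with Lemma 2, this shows that the resulting rule $L'$ is uniformly expedient.

In the given environment, the expected movement of $L'$ at $\sigma^0$ is $-\lambda f(\sigma^0)$. The mixture with $\alpha=1/(1+\lambda)$ therefore has a constant slow path at $\sigma^0$, so (iii) fails. ∎
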